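# Detecting data injection in general decentralized algorithms at an isoperimetric cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gossip and decentralized learning rely on each node to follow an update rule that no single neighbor can check. We show that such algorithms can be audited afterwards, without cryptography. With high probability, computationally unbounded insiders are either detected or have achieved nothing beyond choosing their own inputs. We assume that the graph and the algorithm are public, the normal nodes are connected, and the attackers are fixed in advance. The audit is synchronous and is called by a normal node. Suppose that inputs have $w$ bits, the algorithm has multiplicative depth $D$, and every set $S$ of attackers has at least $|S|/\kappa$ outgoing links, for a chosen $\kappa\ge1$. The audit then sends $\kappa w+D$ bits per link, up to polylogarithmic factors, whereas flooding the inputs of $n$ nodes costs $nw$. The term $\kappa w$ is necessary on every graph, for every placement of attackers that attains this ratio, if admissible inputs are known only through a limited number of membership queries. Under the randomized exponential time hypothesis, it is also necessary for polynomial-time audits of general algorithms.**

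***Index terms*—** data injection attack, attack detection, decentralized learning, randomized gossip, isoperimetry

## I. Introduction

A decentralized algorithm lets a network process its data through exchanges between neighbors alone. Each message summarizes data that the receiver never sees, so a compromised node can falsify far more than its own contribution. In randomized gossip [1], one insider can move the whole network to a value of its choice.

Gentz, Wai, Scaglione and Leshem [2], [3] asked whether a network can detect such insiders by itself, without encryption, a central authority or extra traffic. Their test uses many gossip instances, a statistical model of the data and a particular model of the attack. We consider a single run of a general algorithm, with arbitrary data and an arbitrary attack. An insider that picks an admissible input and then behaves correctly cannot be detected. We ask how much extra traffic it takes to detect everything else.

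Our answer depends on the geometry of the attack. Let $\kappa$ be the largest ratio, over sets of attackers, of the size of the set to the number of links leaving it, rounded up to one if smaller. In the model of Section II, $\tilde O(\kappa w+D)$ bits per link suffice. Here $w$ is the input size, and the multiplicative depth $D$ is zero for linear algorithms. Apart from these parameters, the network size and the traffic of the algorithm enter only through logarithms. If every attacker has a normal neighbor then $\kappa=1$, however many attackers there are. We prove that the term $\kappa w$ is optimal in a query model and, conditionally, for polynomial-time audits.

Earlier schemes without cryptography mostly protect specific algorithms. Observers for linear iterations [4], [5] require the connectivity to exceed the number of attackers. The closest work in aim is VALID [6], which validates decentralized gradient descent. There every agent broadcasts hashes of its transcripts, so the load per link grows at least linearly with $n$. General compilers such as [9] also correct errors, but they require the edge connectivity to exceed the number of corrupted links. For a general algorithm in which the normal nodes are merely connected, the best method we know in the literature is to flood all inputs, stop on any disagreement, and recompute, as in [10], [11]. This costs $nw$ bits per link.

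With cryptography, confining attackers to their own inputs is a classical goal [12], and Chan, Perrig and Song [13] achieve it for sums with a trusted base station. Naor, Parter and Yogev [14] let a network verify general computations without cryptography, but all of its nodes are honest.

Our audit uses the sum-check protocol [15] in the layered form of [16], with a distributed prover as in [17]. Its consistency check combines Merkle's authentication paths [18] with random folding as in [19]. The main new ingredient is a routing scheme that carries each attacker's input to a normal node, at nearly optimal load, without knowing where the attackers are. We build it from Räcke's trees [20] and the path method for eigenvalues [21]. The use of flows to remove a quadratic loss in a random walk is related to lifting [22].

Section II gives the model. Section III constructs and analyzes the audit, and Section IV proves the lower bounds. Section V applies the results to gossip and learning.

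## II. Network Model

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, known to all nodes. For $S\subseteq V$, let $\partial S$ be the set of links with exactly one end in $S$. Node $i$ has an input $\gamma_i\in\mathcal X_i\subseteq\{0,1\}^w$, which comprises its data and any private coins used by the algorithm. Every node can test membership in each *admissible set* $\mathcal X_i$.

The algorithm is a public arithmetic circuit over a prime field $\mathbb F_p$. It has $N$ wires, each owned by one node. A wire is one of the following:

- an input bit of its owner;
- an affine combination of earlier wires of its owner;
- a product of two earlier wires of its owner;
- a copy of an earlier wire of a neighbor, that is, a received message.

The *depth* of a wire is the largest number of product wires on a path ending at it, and $D$ is the largest depth. The case $p=2$ covers Boolean circuits.

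We also allow a public, possibly empty, set $Z$ of wires that are promised to be zero. Let $z(\gamma)$ be the vector of wire values on input $\gamma$. We call $\gamma$ *legal* if every $\gamma_i$ is admissible and $z(\gamma)$ vanishes on $Z$. In the absence of attackers, the input is legal.

### A. Data Injection Attack

The attackers form an unknown set $V_s$, fixed in advance. The normal nodes $V_r=V\setminus V_s$ induce a nonempty connected subgraph. The attackers collude, have unlimited computing power and send arbitrary messages on their links. They see all inputs, messages and coins tossed so far, but cannot foresee future coins.

After the algorithm has run, each normal node holds a value $\hat z_g$ for each of its wires $g$. A legal input $\gamma^*$ *explains* the run if

$$\hat z_g=z_g(\gamma^*)\quad\text{for every wire } g \text{ of every normal node.}\tag{1}$$

In that case $\gamma^*$ agrees with the true inputs on $V_r$. Every message, state and output of every normal node is exactly what it would be had the attackers behaved correctly with the inputs $\gamma^*_s$.

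An *audit* is a further protocol in which nodes may raise an alarm. It runs in synchronous rounds, with message lengths fixed in advance. Its *cost* is the largest number of bits scheduled on a link. A *false alarm* is an alarm when $V_s=\emptyset$. A *miss* occurs if the run has no explanation and no normal node raises an alarm. An alarm can afterwards be flooded to all normal nodes with one bit per link and direction.

For $B\subsetneq V$, define the *isoperimetric ratio*

$$\kappa(B)=\max_{\emptyset\ne S\subseteq B}\frac{|S|}{|\partial S|},\qquad \kappa(\emptyset)=0.\tag{2}$$

Some connected $S$ attains the maximum, since both $|S|$ and $|\partial S|$ add up over the components of $S$.

**Remark 1** *Always $\kappa(B)\le|B|$. If each node of $B$ has a neighbor outside $B$, then $\kappa(B)\le1$. For $|B|\le n/2$, we have $\kappa(B)=O(1)$ on an expander and $\kappa(B)\le\sqrt{|B|}$ on a square grid [23]. A square block of the grid has $\kappa(B)\ge\sqrt{|B|}/4$.*

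**Remark 2** *If the normal nodes are disconnected, the results apply to any one of their components, with all other nodes counted as attackers.*

## III. Detection of Arbitrary Attacks

One node, the *caller*, starts the audit and tosses its coins. Any node may take this role. The notation $\tilde O$ hides powers of $\log(pN/\delta)$; note that $N\ge nw$.

**Theorem 1** *For every graph and algorithm as in Section II, every $\kappa\ge1$ and every $\delta\in(0,1/2)$, there is an audit without false alarms whose cost is*

$$O\big(\kappa(w+\Lambda)\log^5 n\,\log(1/\delta)+(D+1)\Lambda\big)=\tilde O(\kappa w+D),\tag{3}$$

*where $\Lambda=\log N\cdot\log(pN/\delta)$. If the caller is normal, the normal nodes are connected and $\kappa(V_s)\le\kappa$, then the probability of a miss is at most $\delta$ under every attack.*

*Apart from membership tests, each node runs in time polynomial in $N$ and $\log(p/\delta)$, using a public routing table that depends only on $G$ and $\kappa$.*

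The audit first forces each attacker to deposit an input with some normal node. These deposits define a candidate $\gamma^*$. No node need know all of it, and no normal node knows who holds the relevant deposits. The audit then tests whether $\gamma^*$ explains the run.

### A. Escape Routes

A *route system* assigns to each node $i$ a tree $R_i\subseteq G$ containing $i$. Its *load* is the largest number of these trees that share a link. It *escapes* $B$ if no $R_i$ has all its nodes in $B$.

Escaping $B$ requires load at least $\kappa(B)$, because all routes from a set $S\subseteq B$ must cross $\partial S$. We nearly attain this load without knowing $B$.

**Proposition 1** *For every $G$ and $\kappa\ge1$, there is a list of $16n$ route systems, each of load $O(\kappa\log^5n)$, such that every $B\subsetneq V$ with $\kappa(B)\le\kappa$ is escaped by at least half of them.*

Ordinary random walks do not suffice: on a ring they need order $\kappa^2$ steps to leave an arc of length $\kappa$, and our load bound counts steps. We use walks with long jumps instead. For a tree $\tau$ on the vertex set $V$, not necessarily a subgraph of $G$, and an edge $f$ of $\tau$, let $c_\tau(f)$ be the number of links of $G$ between the two components of $\tau-f$.

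**Fact 1** ([20]; see [24, Sec. 15.2]) *One can find in polynomial time trees $\tau$ on $V$, weights $\lambda_\tau\ge0$ summing to one, and a path $P_\tau(f)$ in $G$ between the ends of each tree edge $f$, such that every link $e$ satisfies*

$$\sum_\tau\lambda_\tau\sum_{f:\,e\in P_\tau(f)}c_\tau(f)=O(\log n).\tag{4}$$

*Proof of Proposition 1.* We may assume $\kappa\le n$.

*Jumps.* Take a heavy path decomposition [25] of each $\tau$. Every path in $\tau$ then consists of $O(\log n)$ light edges and pieces of heavy paths. Call a *segment* either a light edge or a dyadic interval of the edges of a heavy path. Each tree edge lies in $O(\log n)$ segments, and each path in $\tau$ is a concatenation of at most $h=O(\log^2n)$ segments.

For a segment $\sigma$, put $c_\tau(\sigma)=\min_{f\in\sigma}c_\tau(f)$. Map $\sigma$ to a walk in $G$ by concatenating the paths $P_\tau(f)$, $f\in\sigma$. By (4), there is $A=O(\log^2n)$ such that every link $e$ satisfies

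$$\sum_\tau\lambda_\tau\sum_{\sigma\text{ whose walk uses }e}c_\tau(\sigma)\le A.\tag{5}$$

Consider the continuous-time Markov chain on $V$ that jumps between the ends of each $\sigma$, in either direction, at rate $\lambda_\tau c_\tau(\sigma)$. Its generator $-\mathcal L$ is symmetric, and

$$\phi^\top\mathcal L\phi=\sum_\tau\lambda_\tau\sum_\sigma c_\tau(\sigma)(\nabla_\sigma\phi)^2,$$

where $\nabla_\sigma\phi$ is the difference of $\phi$ at the ends of $\sigma$.

*Escape time.* Fix a nonempty $B$ with $\kappa(B)\le\kappa$. Give each link capacity $\kappa$, join a source to each node of $B$ with capacity one, and regard $V\setminus B$ as the sink. The cut with $S\subseteq B$ on the source side has capacity $|B\setminus S|+\kappa|\partial S|\ge|B|$. Hence there is a flow that sends one unit from each node of $B$ to $V\setminus B$.

Decompose this flow into paths, and let $\mu(s,i)$ be the amount sent from $s\in B$ to $i\notin B$. The pairs separated by any set $U$ have total $\mu$-weight at most $\kappa|\partial U|$. Therefore the pairs whose path in $\tau$ contains a given segment $\sigma$ have total weight at most $\kappa c_\tau(\sigma)$.

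Let $\phi$ vanish outside $B$. Split each tree path into at most $h$ segments and apply the Cauchy–Schwarz inequality. For every $\tau$,

$$\|\phi\|^2=\sum_{s,i}\mu(s,i)(\phi_s-\phi_i)^2\le h\kappa\sum_\sigma c_\tau(\sigma)(\nabla_\sigma\phi)^2.\tag{6}$$

Averaging over $\tau$ shows that the principal submatrix $\mathcal L_B$ has smallest eigenvalue at least $1/(h\kappa)$. The chain started at $s\in B$ thus stays in $B$ until time $t$ with probability

$$(e^{-t\mathcal L_B}\mathbf 1)_s\le\sqrt n\,e^{-t/(h\kappa)}.\tag{7}$$

Set $t=h\kappa\ln(4n^{3/2})$. Run an independent chain from each node $i$ for time $t$, and let $R_i$ be a spanning tree of the subgraph of $G$ that it traces. By (7) and a union bound, this system escapes $B$ with probability at least $3/4$. Its distribution does not depend on $B$.

*Load.* By symmetry of $\mathcal L$, the expected number of chains at each node is always one. The expected number of jumps along $\sigma$ is therefore $2t\lambda_\tau c_\tau(\sigma)$. By (5), the number of routes using a given link is a sum of independent indicators with mean at most $2At$. By Chernoff's bound, it exceeds

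$$K=12At+10\log_2n=O(\kappa\log^5n)$$

with probability at most $2^{-K}\le n^{-10}$.

*The list.* Draw $16n$ independent systems. Some load exceeds $K$ with probability at most $16n^{-7}\le1/8$. For a fixed $B$, Hoeffding's inequality shows that fewer than half of the systems escape $B$ with probability at most $e^{-2n}$. There are at most $2^n$ sets $B$, and $1/8+2^ne^{-2n}<1$. □

The proof is constructive. Redrawing until the loads are at most $K$ takes expected polynomial time and gives a valid list except with probability $O(e^{-n})$.

### B. Folding

Fix a spanning tree of $G$, the *backbone*, and order the nodes by depth-first search. Number the wires node by node in this order. The wires of a node, and those of a backbone subtree, then form intervals. Number the input bits separately in the same way.

By padding with zeros, we may assume that each input has at most $2w$ bits, that the total number of input bits is a power of two, and that $N=2^L$. Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with

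$$|\mathbb F|\ge12(D+1)L/\delta.\tag{8}$$

For $y\in\mathbb F^N$ and $r\in\mathbb F^L$, define $y^{(0)}=y$ and

$$y^{(j)}_k=(1-r_j)\,y^{(j-1)}_{2k}+r_j\,y^{(j-1)}_{2k+1}.\tag{9}$$

We call $y^{(j)}_k$ the value of the level-$j$ *block* $[k2^j,(k+1)2^j)$. The single value at level $L$ is denoted $\tilde y(r)$. It is linear in $y$, and as a function of $r$ it is the multilinear extension of $y$. The same definitions apply, with at most $L$ levels, to vectors indexed by input bits.

A node *tracks* position $g$ as follows. It starts with a claimed value of $y_g$. In round $j$ it holds a value for one half of the level-$j$ block containing $g$, and it obtains a claimed value for the other half by a fixed deadline. Only after this deadline does the caller draw $r_j$ uniformly from $\mathbb F$ and announce it. The node then applies (9) to its pair of values. A node that tracks a whole interval needs at most two values from other nodes per round, and it ends with one final value.

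When each node tracks its own interval, these values are cheap to supply in the absence of attackers. The nodes whose intervals meet a block share the values of its halves along the smallest backbone subtree containing them. The link above a node is used only for blocks that straddle an end of the interval of that node's subtree. There are at most two such blocks per level. A round therefore costs $O(1)$ field elements per link.

**Proposition 2** *Fix $y$ before the first round. Suppose that the trackers use the caller's challenges $r_j$, while the values supplied to them are arbitrary. Each of the following fails with probability at most $L/|\mathbb F|$.*

*(a) A given tracker of $g$ that starts with a value other than $y_g$ ends with a value other than $\tilde y(r)$.*

*(b) If every position $g$ has a designated tracker that starts with $y_g$, then either all designated trackers end with $\tilde y(r)$, or two of them end with different values.*

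*Proof of Proposition 2.* Two different pairs give the same result in (9) for at most one $r_j$, and the pairs are fixed before $r_j$ is drawn. Two different values for the same block lead to different pairs in the next round, whatever is supplied for the other half. A disagreement thus survives each round except with probability $1/|\mathbb F|$. Comparing the tracker with the true values gives (a).

For (b), consider the first round $j$, if any, in which two designated trackers in the same level-$j$ block hold different pairs. Choose two such trackers by a fixed rule. This choice precedes $r_j$, so their disagreement survives to the end except with probability $L/|\mathbb F|$.

If there is no such round, we show by induction that all designated trackers hold true values. Each half of a level-$j$ block contains a designated tracker, which holds the true value of that half. All trackers in the block hold the same pair, so this pair is the true one. □

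We also use *sum-check* to test an identity $\sum_gu_ga_ga'_g=v$. Here $u$ is public and the owner of $g$ knows $a_g$ and $a'_g$. Each node tracks its own entries of $a$ and $a'$. Before drawing $r_j$, the caller receives a polynomial $q_j$ of degree at most three, which is supposed to be

$$q_j(X)=\sum_ku^{(j)}_ka^{(j)}_k{a'}^{(j)}_k\Big|_{r_j=X}.\tag{10}$$

The owner of the first position of block $k$ can compute the $k$th term, and the terms are added along the backbone. This again costs $O(1)$ field elements per link and round. The caller raises an alarm unless $q_j(0)+q_j(1)$ equals $v$ for $j=1$, and $q_{j-1}(r_{j-1})$ for $j>1$.

**Fact 2** ([15]) *Fix $u,a,a',v$ before the first round, with $\sum_gu_ga_ga'_g\ne v$. Whatever polynomials are sent, except with probability $3L/|\mathbb F|$ either the caller raises an alarm, or the last polynomial at the last challenge differs from $\tilde u(r)\tilde a(r)\tilde a'(r)$.*

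### C. The Audit

A *claim of depth $d$* is an affine equation in the wires of depth at most $d$. By substituting the definitions of affine wires and copies, we can write it as $\sum_gu_gz_g=v$, with $u$ supported on input and product wires of depth at most $d$.

For $d\ge1$, define vectors $a$ and $a'$ as follows. If $g$ is a product wire of depth $d$, then $a_g$ and $a'_g$ are its two factors. If $g$ has depth below $d$, then $(a_g,a'_g)=(z_g,1)$. Otherwise both are zero. The claim becomes

$$\sum_gu_ga_ga'_g=v.\tag{11}$$

Each $a_g$ and $a'_g$ is a constant or a wire of depth below $d$ held by the owner of $g$.

In the protocol, announcements travel from the caller along the backbone. A missing or malformed message causes an alarm.

**Audit protocol:**

1) *Deposit.* The caller announces $J=\lceil\log_2(2/\delta)\rceil$ independent uniform indices into the list of Proposition 1. In each chosen system, the input of each node $i$ is copied to all nodes of $R_i$. A node that receives a copy outside $\mathcal X_i$ raises an alarm.

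2) *First claim.* Each node tracks its own wires, starting from $\hat z$. The caller announces its final value $v$, and any node with a different final value raises an alarm. The caller then announces a uniform $\rho\in\mathbb F$ and forms the claim
$$\tilde z(r)+\rho\,\tilde z_Z(r)=v,\tag{12}$$
where $z_Z$ is $z$ with the entries outside $Z$ set to zero.

3) *Descent.* For $d=D,\dots,1$, write the current claim as (11) and run sum-check with fresh challenges $r$. Let $\alpha,\alpha'$ be the caller's final values for $a,a'$. The caller checks that $q_L(r_L)=\tilde u(r)\alpha\alpha'$. It then announces a fresh uniform $\rho$ and forms the claim
$$\tilde a(r)+\rho\,\tilde a'(r)=\alpha+\rho\alpha',\tag{13}$$
which has depth $d-1$.

4) *Last claim.* The claim now reads $\sum_gu_gx_g=v$, where $x$ is the vector of input bits. Run sum-check on the input positions with $a=x$ and $a'=\mathbf 1$. With the same challenges, every node also tracks each copy it received in step 1. The owner of an input forwards the two values needed per round along its routes. The caller makes the final check of step 3, with $\alpha'=1$, and announces $\alpha$. A node raises an alarm if its final value for its own input, or for any copy, differs from $\alpha$.

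5) *Comparison.* Neighbors exchange their lists of announcements and raise an alarm if the lists differ.

The vectors $u$ depend only on the circuit and the announcements, so every node can compute them in polynomial time.

Suppose that all normal nodes hear the true indices in step 1, that none raises an alarm there, and that some chosen system escapes $V_s$. We then define $\gamma^*$. For a normal node $i$, let $\gamma_i^*=\gamma_i$ and call $i$ its own *witness*. For an attacker $s$, choose by a fixed rule a normal node on one of its routes as its witness, and let $\gamma_s^*$ be the copy received there on that route. All these inputs are admissible, and they are fixed before step 2.

**Proposition 3** *Condition on any outcome of step 1 for which $\gamma^*$ is defined and does not explain the run. Then some normal node raises an alarm with probability at least $1-\delta/2$.*

*Proof of Proposition 3.* The normal nodes are connected and include the caller. If one of them hears a wrong announcement, step 5 produces an alarm. We may therefore compute all tracked values with the caller's challenges, since this changes nothing in executions without an alarm.

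Put $z^*=z(\gamma^*)$, and call a claim true if it holds at $z^*$. We bound the probability that no normal node raises an alarm.

Since $\gamma^*$ does not explain the run, there are two cases. If $\hat z_g\ne z^*_g$ for some normal wire $g$, Proposition 2(a) gives an alarm or $v\ne\tilde z^*(r)$, except with probability $L/|\mathbb F|$. Otherwise $z_Z^*\ne0$, so $\tilde z^*_Z$ is a nonzero multilinear polynomial, which vanishes at $r$ with probability at most $L/|\mathbb F|$. Outside these events, at most one $\rho$ makes (12) true.

Suppose that a stage of step 3 starts with a false claim, and take $a,a'$ at $z^*$. By Fact 2, except with probability $3L/|\mathbb F|$, there is an alarm or $(\alpha,\alpha')\ne(\tilde a(r),\tilde a'(r))$. In the latter case at most one $\rho$ makes (13) true.

Suppose finally that step 4 starts with a false claim, and let $x^*$ be the bits of $\gamma^*$. By Fact 2, except with probability $3L/|\mathbb F|$, there is an alarm or $\alpha\ne\tilde x^*(r)$. Every bit of $x^*$ is tracked from its correct value by a witness. Without an alarm, all witnesses end with $\alpha$. By Proposition 2(b), the probability that they all do so while $\alpha\ne\tilde x^*(r)$ is at most $L/|\mathbb F|$.

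By (8), the total is at most

$$\frac{(L+1)+D(3L+1)+4L}{|\mathbb F|}\le\frac{6(D+1)L}{|\mathbb F|}\le\frac\delta2.\qquad\square$$

*Proof of Theorem 1.* Without attackers, all claims are true and all checks pass. Under an attack, Proposition 1 shows that some chosen system escapes $V_s$ except with probability $2^{-J}\le\delta/2$. Then either an alarm is certain or $\gamma^*$ is defined. If the run has no explanation, Proposition 3 applies, so a miss has probability at most $\delta$.

Each link lies on at most $JK$ chosen routes, where $K=O(\kappa\log^5n)$. Each route carries $O(w)$ bits in step 1 and $O(L)$ field elements in step 4. The remaining traffic is $O(J\log n)$ bits and $O((D+1)L)$ field elements per link. We pad all messages to these bounds. Since $L\log|\mathbb F|=O(\Lambda)$, this gives (3). □

The network does not need to know a normal node in advance. We use self-election, as in [11].

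**Corollary 1** *Suppose that the normal nodes are connected, that $\kappa(V_s)\le\kappa$, and that $|V_r|\ge\eta n$ for a known $\eta>0$. There is an audit with no designated caller whose cost is $\tilde O((\kappa w+D)/\eta)$ and whose false alarm and miss probabilities are at most $\delta$.*

*Proof of Corollary 1.* Let $\nu=3\eta^{-1}\ln(2/\delta)$. Each node volunteers with probability $\min\{1,\nu/n\}$. The names are gathered and distributed along the backbone, and neighbors compare the resulting lists. A node raises an alarm if it sees more than $2\nu$ names, sees different lists, or volunteered and is not listed. Each listed node then calls an audit with error $\delta/2$.

By Chernoff's bound, a false alarm has probability at most $e^{-\nu/3}\le\delta$. Some normal node volunteers except with probability $e^{-\eta\nu}\le\delta/2$. Unless there is an alarm, the first such node calls an audit, and Theorem 1 applies to it. □

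## IV. Lower Bounds on the Overhead

We now show that the term $\kappa w$ cannot be avoided, even by an audit designed for one known set $B$ of attackers.

The first bound is unconditional. It concerns audits that, like ours, learn about the admissible sets only through membership queries. The algorithm adds up the first bits of the inputs along a tree, over $\mathbb F_p$ with $p>n$, and sends the total to all nodes. It has $D=0$.

**Theorem 2** *Fix any connected $G$ and any nonempty $B\subsetneq V$. Consider an audit of this algorithm that accesses the sets $\mathcal X_i$ only through membership queries, at most $Q\ge1$ in total. Suppose that, for all choices of these sets, its false alarm probability and its miss probability for $V_s=B$ are at most $1/4$. Then its cost satisfies*

$$C\ge\tfrac14\,\kappa(B)\,(w-1-\log_2Q)-2.\tag{14}$$

*Proof of Theorem 2.* Let $S$ attain (2). We may assume that $w'=w-1-\log_2Q$ is positive. Give node $i$ the input $(1,\theta_i)$ and the admissible set $\{0^w,(1,\theta_i)\}$. The strings $\theta_i\in\{0,1\}^{w-1}$ are independent and uniform for $i\in S$, and fixed otherwise. Run the algorithm and the audit without attackers.

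Fix $s\in S$ and consider a second experiment, in which $\mathcal X_s=\{0^w\}$ and the nodes of $B$ attack by behaving as in the first. The normal nodes receive the total $n$, which now has no explanation. With the same coins, the two experiments coincide unless a normal node asks whether $(1,\theta_s)\in\mathcal X_s$. The probability that no normal node raises an alarm is at least $3/4$ in the first experiment and at most $1/4$ in the second. Hence this query is made with probability at least $1/2$.

In the first experiment, let $Y$ count the nodes $s\in S$ for which some node outside $S$ makes this query. Then $\mathbb EY\ge|S|/2$ and $Y\le|S|$. With $k=\lceil|S|/4\rceil$, this gives $\mathbb P(Y\ge k)\ge1/3$.

Now fix the coins and one of the at most $2^{C|\partial S|}$ transcripts on $\partial S$. The nodes outside $S$, fed with this transcript and stopped after $Q$ queries, form a deterministic query algorithm. Specify the indices of the queries at which it finds its first $k$ distinct strings $\theta_s$, $s\in S$. These indices determine all answers up to the last of them, and hence determine $k$ of the strings. There are at most $Q^k$ choices of indices. A union bound yields

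$$\tfrac13\le2^{C|\partial S|}\,Q^k\,2^{-(w-1)k}.$$

Thus $C|\partial S|\ge w'|S|/4-2$, which implies (14). □

Our audit makes at most $Jn^2$ queries. Take $\kappa=\kappa(B)\ge1$, $\delta\le1/4$, and $w$ at least a sufficiently large constant times $\log(n/\delta)$. For $D=O(\kappa w)$, Theorems 1 and 2 then match up to polylogarithmic factors, on every graph and for every such $B$ with connected complement.

The second bound uses no queries, and all $w$-bit inputs are admissible. It assumes the randomized form of the exponential time hypothesis [26]: 3-SAT on $m$ variables has no bounded-error algorithm with running time $2^{o(m)}$.

**Theorem 3** *Let $G_m$, $B_m$ and a connected set $S_m$ attaining $\kappa(B_m)$ be computable in time polynomial in $m$, with $|S_m|\le m$. Put $w_m=\lceil m/|S_m|\rceil$. Consider a uniform polynomial-time audit for circuits on $G_m$ with $w_m$-bit inputs and $D=O(\log m)$. Suppose that its false alarm probability and its miss probability for $V_s=B_m$ are at most $1/4$. Under the randomized exponential time hypothesis, its cost is not $o(\kappa(B_m)w_m)$.*

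*Proof of Theorem 3.* We drop the subscripts. Given a 3-CNF formula on $m$ variables, consider the following algorithm. The nodes of $S$ send their inputs, inside $S$, to one node. That node evaluates the formula on the first $m$ bits and sends the result to everyone. The depth is $O(\log m)$.

Let a verifier simulate the audit at all nodes outside $S$, with zero inputs and the result "true". A prover plays the nodes of $S$, and the verifier accepts if no simulated node raises an alarm. Any public tables are generated beforehand. If the formula is satisfiable, the prover can imitate a run without attackers and is accepted with probability at least $3/4$. Otherwise the run has no explanation. Every prover, together with correct behavior by $B\setminus S$, is then an attack by $B$ and is accepted with probability at most $1/4$.

If the audit has cost $C$, the two sides exchange at most $c=C|\partial S|$ bits. We estimate the best acceptance probability following Goldreich and Håstad [27]. There are at most $2^{2^c}$ deterministic provers. By Hoeffding's inequality, $O(2^c)$ samples of the verifier's coins estimate all their acceptance probabilities within $1/10$, with probability at least $9/10$.

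For each transcript, count the samples that are consistent with it and accept. Work backwards through the tree of transcripts, adding at the verifier's bits and maximizing at the prover's bits. This finds the best prover on the sample, and so decides satisfiability in time $2^{O(c)}\mathrm{poly}(m)$. If $C=o(\kappa(B)w)$, then $c=o(|S|w)=o(m)$, contrary to the hypothesis. □

**Remark 3** *Some restriction of this kind is needed. If the attackers are attached by a single link, its normal endpoint can search through all their inputs without communicating, given unlimited time and full knowledge of the admissible sets. Particular algorithms with particular admissible sets may also have cheaper audits.*

## V. Application to Gossip and Learning

We return to the randomized consensus protocol of [2], in which two neighbors at a time replace their states by their average.

**Corollary 2** *Let the readings be $w$-bit nonnegative integers in public ranges. Let the protocol make $T$ pairwise updates, in exact arithmetic and on a public schedule. Under the assumptions of Theorem 1 on the caller and the attackers, there is an audit of cost $\kappa w\cdot\mathrm{polylog}(nwT/\delta)$ without false alarms. Except with probability $\delta$, either a normal node raises an alarm, or the entire trajectories of the normal nodes are those of a correct run in which each attacker has some reading in its range.*

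*Proof of Corollary 2.* In a correct run, every value is $2^{-T}$ times an integer in $[0,2^{T+w})$. A node holding any other value raises an alarm. Step 1 does not use the circuit, so we run it first and fix $\gamma^*$. The caller then announces a uniform choice $p$ among the first $\lceil(T+w)/\delta\rceil$ odd primes.

Suppose that a normal value differs from its value under $\gamma^*$. The difference of the numerators has at most $T+w$ prime factors, so it remains nonzero modulo $p$ except with probability $\delta$. Modulo $p$, the protocol is a circuit with $D=0$ and $N=O(nw+T)$, and Proposition 3 applies. The total error is at most $2\delta$, and we replace $\delta$ by $\delta/2$. □

On the square Manhattan grid with $n_s\le n/2$ attackers and connected normal nodes, the cost is $\tilde O(\sqrt{n_s}\,w)$ bits per link. Gossip itself needs at least order $n$ exchanges per link there [1], so the relative overhead tends to zero. The guarantee applies to one instance and uses no statistical model. It covers the attack of [2], whatever noise is used to disguise it.

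For learning, consider $T$ iterations of a gradient method in fixed-point arithmetic, where each iteration is a circuit of polylogarithmic depth. Theorem 1 audits the whole training run with $\tilde O(\kappa w+T)$ bits per link, where $w$ is the size of a node's data and coins. The model dimension enters only through $w$ and logarithms. Private schedules and arbitrary local programs can be handled at a cost that depends on the traffic.

**Corollary 3** *Consider any synchronous algorithm in which the log of each node fits in $\ell$ bits. The log holds its input, its coins and a fixed-length, time-stamped record of each of its links. Under the assumptions of Theorem 1 on the caller and the attackers, there is an audit of cost $\kappa\ell\cdot\mathrm{polylog}(n\ell/\delta)$ without false alarms. Except with probability $\delta$, either a normal node raises an alarm, or the normal nodes' logs are those of a correct run with admissible inputs.*

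*Proof of Corollary 3.* Apply Theorem 1 with the logs as inputs. Let $\mathcal X_i$ be the set of logs that have an admissible input and are consistent with the program of node $i$. For each link, one endpoint copies the other's record of that link and subtracts its own, and the differences are placed in $Z$. A normal node fills the copy with its own record, so this circuit needs no communication, and it has $D=0$.

An explanation is a family of locally correct logs that agree on every link and extend the normal logs. By induction on time, such a family is a correct run. □

In summary, a network can confine undetected insiders to the choice of their own inputs without cryptography. For general audits of low-depth algorithms, in the two models of Section IV, the isoperimetric ratio of the attackers determines the overhead up to polylogarithmic factors. The audit discloses inputs to other nodes, and it detects attacks without locating the attackers. We do not know whether the term $D$ is necessary, or what can be guaranteed when the graph is unknown.
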